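# A SHORT PROOF OF SUBSEQUENTIAL CONVERGENCE FOR THE RIEMANNIAN GRADIENT SAMPLING ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the convergence theorem of Hosseini and Uschmajew for gradient sampling on a complete $n$-dimensional Riemannian manifold. The cost function is locally Lipschitz. The algorithm uses at least $n+1$ samples per iteration, zero stopping tolerances, a continuous vector transport, and a retraction with positive injectivity radius and a linear distance bound. With probability one, either the function values tend to $-\infty$, or the sampling radius tends to zero and all cluster points of the iterates are Clarke stationary. The proof examines only subsequences along which the samples collapse to one point, and so needs no $\varepsilon$-subdifferential. It also dispenses with three hypotheses of the original theorem: isometry of the transport, the locking condition, and continuous differentiability on an open set of full measure.

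**Key words.** gradient sampling, Riemannian optimization, locally Lipschitz functions, Clarke subdifferential

**AMS subject classifications.** 49J52, 65K05, 58C05

## 1. Introduction

Let $f$ be a locally Lipschitz function on a complete Riemannian manifold $M$ of dimension $n$. The gradient sampling (GS) algorithm is a descent method for the problem

$$\min f(x),\quad x\in M.$$

It evaluates gradients at the current iterate and at $m\ge n+1$ random points of a surrounding ball, and computes the shortest vector in their convex hull. If this vector is small, the ball is shrunk. Otherwise an Armijo line search is performed in the opposite direction.

For $M=\mathbb R^n$ the method was first analyzed by Burke, Lewis, and Overton [4], after their study [3] of random approximations of the subdifferential. Kiwiel [8] proved that almost surely either the function values tend to $-\infty$ or all cluster points are stationary. These results require $f$ to be continuously differentiable on an open set of full measure; see the survey [2]. Kiwiel's argument was adapted to directionally Lipschitz functions by Burke and Lin [5]. Boskos, Cortés, and Martínez [1] adapted it to a modified algorithm for certain max-functions that need only be lower-$C^2$ on such a set. The Riemannian theorem is due to Hosseini and Uschmajew [7, Theorem 4.4]. In addition to the smoothness hypothesis, it assumes that gradients are moved between tangent spaces by an isometric transport satisfying a locking condition.

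The main task is to exclude that the sampling radius stalls at some $\varepsilon>0$ while the iterates converge to a point $\bar x$. The proofs in [1, 7, 8] introduce the closed convex hull $G_\varepsilon(\bar x)$ of the gradients on the $\varepsilon$-ball around $\bar x$. They construct sets of samples that nearly realize its distance from zero, and distinguish whether $0\in G_\varepsilon(\bar x)$. If not, they combine a perturbed projection inequality with a mean value theorem. On a manifold this requires control of the transport over a fixed positive distance.

Our observation is that one can wait for much better samples. If the radius stalls, then along a subsequence *all samples converge to $\bar x$ itself*, and the vectors computed by the algorithm converge to the shortest element of the Clarke subdifferential $\partial f(\bar x)$. The failed Armijo tests then give a contradiction in one line. The set $G_\varepsilon(\bar x)$, the perturbed inequality, the case distinction, and the mean value step all disappear. Moreover, the transports involved tend to the identity, so their continuity suffices.

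The subsequence comes from a countable base of the tangent bundle, and its construction uses only measurability of the gradient. We therefore obtain [7, Theorem 4.4] for the same algorithm and the same class of retractions, but for every locally Lipschitz $f$ and every continuous vector transport. To our knowledge, the removal of the smoothness hypothesis is new even in $\mathbb R^n$.

Several ingredients are inherited. The use of Carathéodory's theorem goes back to [4]. The division of the main proof into two steps, and the bound on distance traveled in terms of decrease of $f$, are Kiwiel's [8]. Passing to the limit in a rejected Armijo step is a standard device, also used in [7]. A limit is identified with the shortest Clarke subgradient, by uniqueness, in the proof of [5, Lemma 9]. Finally, since $\bar x$ is random, one must reduce to countably many null events. This was pointed out in [1] and handled there by a covering argument.

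Section 2 fixes the setting and states the textbook facts we use. Section 3 recalls the algorithm, and section 4 contains the proof. No result from the gradient sampling literature is assumed.

## 2. Preliminaries

**Riemannian manifolds.** Throughout, $M$ is a complete Riemannian manifold of dimension $n\ge1$. The algorithm never leaves one component, so we take $M$ to be connected. We write $\operatorname{dist}$ for the distance, $B(x,\varepsilon)$ for open balls, and $\operatorname{vol}$ for the Riemannian volume. By completeness, balls have finite volume. Limits of tangent vectors are taken in the tangent bundle $TM$; that is, both the base points and the coordinates in a chart converge.

**Retractions.** A retraction is a smooth map $R\colon TM\to M$ whose restrictions $R_x$ to $T_xM$ satisfy $R_x(0_x)=x$ and $dR_x(0_x)=\mathrm{Id}$. As in [7], we require a constant $\kappa>0$ with

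$$\operatorname{dist}(R_x(\xi),x)\le\kappa\|\xi\|\quad\text{for all }x\in M,\ \xi\in T_xM.\tag{2.1}$$

**Vector transports.** A vector transport assigns to each $\eta\in T_xM$ an invertible linear map $\mathcal T_\eta\colon T_xM\to T_{R_x(\eta)}M$, such that $\mathcal T_{0_x}=\mathrm{Id}$ and $\mathcal T_\eta(\xi)$ is jointly continuous in $(x,\eta,\xi)$.

**Injectivity radius.** We assume there is $\iota(M)>0$ such that $R_x(\eta)=y$ has a unique shortest solution $\eta$ whenever $\operatorname{dist}(x,y)<\iota(M)$. This holds for the injectivity radius defined in [7], and also for the usual one when $R$ is the exponential map. For this $\eta$ we put

$$\mathcal T_{x\leftarrow y}:=(\mathcal T_\eta)^{-1}\colon T_yM\to T_xM.$$

**Riemannian subdifferential.** Let $f\colon M\to\mathbb R$ be locally Lipschitz. By Rademacher's theorem, the set $\Omega_f$ of points where $f$ is differentiable has full measure. On this set $\operatorname{grad}f$ is measurable, and it is bounded near every point of $M$. The Clarke subdifferential is

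$$\partial f(x):=\operatorname{conv}\Big\{\lim_{k\to\infty}\operatorname{grad}f(y_k):\ y_k\to x,\ y_k\in\Omega_f\Big\},\tag{2.2}$$

and $x$ is *stationary* if $0\in\partial f(x)$. We use two classical facts [6, Theorem 2.5.1 and Proposition 2.1.2].

**(C1)** The set (2.2) is nonempty and compact. It does not change if $\Omega_f$ is replaced by a subset of full measure.

**(C2)** In a chart around $x$, every $g\in T_xM$ satisfies

$$\limsup_{y\to x,\ s\downarrow0}\frac{f(y+sg)-f(y)}{s}=\max_{v\in\partial f(x)}\langle v,g\rangle.$$

These facts are stated in [6] for $\mathbb R^n$. They carry over to $M$ because, in a chart, the Euclidean gradient is $\operatorname{grad}f$ multiplied by the Gram matrix of the metric, which is continuous and invertible. The earlier proofs also rely on (C1), through the inclusion $\partial f(\bar x)\subseteq G_\varepsilon(\bar x)$.

We also recall that a nonempty compact convex set $C$ in a Euclidean space has a unique shortest element $w$, and that

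$$\min_{v\in C}\langle v,w\rangle=\|w\|^2.\tag{2.3}$$

**A local lemma.** Near a single point, the transport and the retraction behave like their Euclidean counterparts.

**Lemma 2.1.** *Let $x_\ell\to\bar x$ in $M$.*

(a) *If $\xi_\ell\in T_{y_\ell}M$ and $\xi_\ell\to\xi\in T_{\bar x}M$, then $\mathcal T_{x_\ell\leftarrow y_\ell}(\xi_\ell)\to\xi$.*

(b) *If $g_\ell\in T_{x_\ell}M$, $g_\ell\to g$, and $0<s_\ell\to0$, then*

$$\limsup_{\ell\to\infty}\frac{f(R_{x_\ell}(s_\ell g_\ell))-f(x_\ell)}{s_\ell}\le\max_{v\in\partial f(\bar x)}\langle v,g\rangle.$$

*Proof.* We work in a chart around $\bar x$.

(a) By the inverse function theorem, $(x,\eta)\mapsto(x,R_x(\eta))$ is a diffeomorphism near $(\bar x,0)$. Since $(x_\ell,y_\ell)\to(\bar x,\bar x)$, the shortest solutions $\eta_\ell$ of $R_{x_\ell}(\eta)=y_\ell$ tend to $0_{\bar x}$. Hence the matrices of $\mathcal T_{\eta_\ell}$ tend to the identity, and so do their inverses.

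(b) Taylor's formula gives $R_{x_\ell}(s_\ell g_\ell)=x_\ell+s_\ell g+o(s_\ell)$. As $f$ is Lipschitz near $\bar x$, the remainder changes the quotient by $o(1)$. Now apply (C2). ∎

## 3. The gradient sampling algorithm

The following is [7, Algorithm 1], with the convention that $t_\ell=0$ when the iterate does not move.

---

**Algorithm 1: Riemannian gradient sampling.**

**Input:** a measurable set $D\subseteq\Omega_f$ of full measure; $x_0\in D$; $\delta_0>0$; $0<\varepsilon_0<\iota(M)$; $\delta_{opt},\varepsilon_{opt}\ge0$; $\beta,\gamma,\theta_\delta,\theta_\varepsilon\in(0,1)$; $m\ge n+1$.

For $\ell=0,1,2,\dots$:

1. *Sampling.* Draw $x_\ell^1,\dots,x_\ell^m$ independently and uniformly from $B(x_\ell,\varepsilon_\ell)$. Abort if one of them lies outside $D$. Put $x_\ell^0:=x_\ell$.

2. *Shortest vector.* Let $w_\ell$ be the shortest element of
$$G_\ell:=\operatorname{conv}\{\xi_\ell^0,\dots,\xi_\ell^m\},\qquad \xi_\ell^i:=\mathcal T_{x_\ell\leftarrow x_\ell^i}(\operatorname{grad}f(x_\ell^i)).$$

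3. *Stopping test.* Stop if $\|w_\ell\|\le\delta_{opt}$ and $\varepsilon_\ell\le\varepsilon_{opt}$.

4. *Reduction.* If $\|w_\ell\|\le\delta_\ell$, set $\delta_{\ell+1}:=\theta_\delta\delta_\ell$, $\varepsilon_{\ell+1}:=\theta_\varepsilon\varepsilon_\ell$, $t_\ell:=0$, $x_{\ell+1}:=x_\ell$, and begin the next iteration.

5. *Line search.* Otherwise set $\delta_{\ell+1}:=\delta_\ell$, $\varepsilon_{\ell+1}:=\varepsilon_\ell$, and $g_\ell:=-w_\ell/\|w_\ell\|$. Let $t_\ell$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ with
$$f(R_{x_\ell}(tg_\ell))-f(x_\ell)<-\beta t\|w_\ell\|.$$

6. *Update.* Take $x_{\ell+1}:=R_{x_\ell}(t_\ell g_\ell)$ if this point is in $D$. If not, take any $x_{\ell+1}\in D$ within distance $\kappa t_\ell$ of it that satisfies $f(x_{\ell+1})-f(x_\ell)<-\beta t_\ell\|w_\ell\|$.

---

In line 1, uniformity refers to $\operatorname{vol}$, and the distribution is conditional on the entire past. The choice in line 6 may follow any measurable rule, deterministic or random.

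The line search terminates. Indeed, $\operatorname{grad}f(x_\ell)\in G_\ell$, so by (2.3) the derivative of $t\mapsto f(R_{x_\ell}(tg_\ell))$ at zero is at most $-\|w_\ell\|<-\beta\|w_\ell\|$. The point required in line 6 exists because $D$ is dense and $f$ is continuous.

By construction and (2.1), every completed iteration satisfies

$$\beta t_\ell\|w_\ell\|\le f(x_\ell)-f(x_{\ell+1}),\qquad\operatorname{dist}(x_\ell,x_{\ell+1})\le2\kappa t_\ell.\tag{3.1}$$

## 4. Convergence result

We need only the standing hypotheses of section 2, all of which are also made in [7].

**Assumption 4.1.**

(i) The manifold $M$ is complete and $f$ is locally Lipschitz.

(ii) The retraction satisfies (2.1) and $\iota(M)>0$, and $\mathcal T$ is a continuous vector transport associated with it.

The first lemma describes what happens when the samples collapse to a point.

**Lemma 4.2.** *Suppose that along a subsequence of iterations $x_\ell^i\to\bar x$ for $i=0,\dots,m$. Then along a further subsequence $w_\ell$ converges to an element of $\partial f(\bar x)$.*

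*Proof.* Write $w_\ell$ as a convex combination of $\xi_\ell^0,\dots,\xi_\ell^m$. By boundedness, we may assume that the coefficients and the gradients $\operatorname{grad}f(x_\ell^i)$ converge. The limits of the gradients belong to the convex set $\partial f(\bar x)$ by (2.2), and the $\xi_\ell^i$ have the same limits by Lemma 2.1(a). ∎

The second lemma shows that, if the radius stalls, such collapses do occur and reproduce any prescribed subgradient.

**Lemma 4.3.** *Almost every run of Algorithm 1 has the following property. If the run is infinite, $\varepsilon:=\inf_\ell\varepsilon_\ell>0$, and $x_\ell\to\bar x$, then every $w\in\partial f(\bar x)$ is a convex combination of vectors $v^1,\dots,v^m\in T_{\bar x}M$ such that, along a common subsequence,*

$$x_\ell^i\to\bar x\quad\text{and}\quad\operatorname{grad}f(x_\ell^i)\to v^i,\qquad i=1,\dots,m.$$

*Proof.* Fix a countable base $\mathcal U$ of the topology of $TM$, and let

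$$A_U:=\{y\in D:\operatorname{grad}f(y)\in U\},\qquad U\in\mathcal U.$$

Remove from $D$ all those $A_U$ that are null sets. The remaining set $E$ has full measure, and every $A_U$ that meets $E$ has positive volume.

Consider a tuple $(U_1,\dots,U_m)\in\mathcal U^m$ for which all $A_{U_i}$ have positive volume. Say that iteration $\ell$ *misses* this tuple if $B(x_\ell,\varepsilon_\ell)$ contains all the $A_{U_i}$, but $x_\ell^i\notin A_{U_i}$ for some $i$. Fix $a\in A_{U_1}$. A sampling ball that contains all the $A_{U_i}$ lies in $B(a,2\varepsilon_0)$. For such a ball, the probability that $x_\ell^i\in A_{U_i}$ for all $i$ is therefore at least

$$\prod_{i=1}^m\frac{\operatorname{vol}A_{U_i}}{\operatorname{vol}B(a,2\varepsilon_0)}>0.$$

Thus, given the past, a miss has probability at most some constant $q<1$, and $N$ prescribed consecutive iterations all miss with probability at most $q^N$. There are countably many tuples and starting indices. Hence, almost surely, no tuple is missed at all sufficiently late iterations.

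Take such a run, with $\varepsilon>0$ and $x_\ell\to\bar x$, and let $w\in\partial f(\bar x)$. By (C1), Carathéodory's theorem, and $m\ge n+1$, we have $w\in\operatorname{conv}\{v^1,\dots,v^m\}$, where each $v^i\in T_{\bar x}M$ is a limit of gradients at points of $E$.

Let $U_i\in\mathcal U$ be any neighborhoods of the $v^i$ whose base points lie in $B(\bar x,\varepsilon/2)$. Each $A_{U_i}$ meets $E$, so it has positive volume, and it is contained in $B(x_\ell,\varepsilon_\ell)$ for all large $\ell$. Consequently, infinitely many $\ell$ satisfy $\operatorname{grad}f(x_\ell^i)\in U_i$ for all $i$. Shrinking the $U_i$ yields the subsequence. ∎

We can now prove the main result.

**Theorem 4.4.** *Let Assumption 4.1 hold. The probability that Algorithm 1 ever aborts in line 1 is zero. If $\delta_{opt}=\varepsilon_{opt}=0$, then with probability one the run is infinite, and either $f(x_\ell)\downarrow-\infty$, or $\delta_\ell\downarrow0$, $\varepsilon_\ell\downarrow0$, and all cluster points of $(x_\ell)$ are stationary for $f$.*

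*Proof.* The first claim holds because $M\setminus D$ is a null set and there are countably many samples. With zero tolerances, line 3 never stops the algorithm, since $\varepsilon_\ell>0$. The function values are nonincreasing by (3.1). It therefore suffices to consider an infinite run that has the property in Lemma 4.3 and satisfies $f(x_\ell)\downarrow f_*>-\infty$.

*Step 1: there are infinitely many reductions.* Suppose not. Then for large $\ell$ the parameters $\varepsilon_\ell$ and $\delta_\ell=\delta$ are constant, and $\|w_\ell\|>\delta$. By (3.1), both $\sum t_\ell$ and $\sum\operatorname{dist}(x_\ell,x_{\ell+1})$ are finite. So $t_\ell\to0$, and $x_\ell$ converges to some $\bar x$.

Let $\bar w$ be the shortest element of $\partial f(\bar x)$. Lemma 4.3 provides a convex combination $\bar w=\sum_{i=1}^m\lambda^iv^i$ and a subsequence, to which we pass. By Lemma 2.1(a),

$$\|w_\ell\|\le\Big\|\sum_{i=1}^m\lambda^i\xi_\ell^i\Big\|\to\|\bar w\|.$$

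By Lemma 4.2, we may also assume that $w_\ell$ converges to an element of $\partial f(\bar x)$. This element is no longer than $\bar w$, so it equals $\bar w$. In particular, $\|\bar w\|\ge\delta>0$ and $g_\ell\to-\bar w/\|\bar w\|$.

For large $\ell$ we have $0<t_\ell<1$, so the line search rejected $s_\ell:=t_\ell/\gamma$. Together with Lemma 2.1(b) and (2.3), this gives

$$-\beta\|\bar w\|\le\limsup_\ell\frac{f(R_{x_\ell}(s_\ell g_\ell))-f(x_\ell)}{s_\ell}\le\max_{v\in\partial f(\bar x)}\Big\langle v,-\frac{\bar w}{\|\bar w\|}\Big\rangle=-\|\bar w\|,$$

which contradicts $\beta<1$. Hence there are infinitely many reductions, and the full sequence satisfies

$$\delta_\ell\downarrow0,\qquad\varepsilon_\ell\downarrow0,\qquad\liminf_{\ell\to\infty}\|w_\ell\|=0.\tag{4.1}$$

*Step 2: cluster points are stationary.* Suppose that $\bar x$ is a cluster point with $0\notin\partial f(\bar x)$. Then there is $r>0$ such that

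$$\|w_\ell\|\ge r\quad\text{whenever }\ell\ge1/r\text{ and }\operatorname{dist}(x_\ell,\bar x)<r.\tag{4.2}$$

Otherwise $x_\ell\to\bar x$ and $\|w_\ell\|\to0$ along a subsequence. Since $\varepsilon_\ell\to0$, Lemma 4.2 would then give $0\in\partial f(\bar x)$. Now define

$$\varphi_\ell:=\operatorname{dist}(x_\ell,\bar x)+\frac{2\kappa}{\beta r}\big(f(x_\ell)-f_*\big).$$

If $\ell\ge1/r$ and $\varphi_\ell<r$, then $\|w_\ell\|\ge r$ by (4.2), and (3.1) yields

$$\varphi_{\ell+1}-\varphi_\ell\le2\kappa t_\ell-\frac{2\kappa}{r}\,t_\ell\|w_\ell\|\le0.$$

As $\bar x$ is a cluster point, $\varphi_k<r$ for some $k\ge1/r$. By induction, $\varphi_\ell<r$ and $\|w_\ell\|\ge r$ for all $\ell\ge k$. This contradicts (4.1). ∎

Step 2 takes the place of [7, Lemma 2.4], which asserts that $\sum_{\ell\in\mathcal L}\operatorname{dist}(x_\ell,x_{\ell+1})=\infty$ for every convergent subsequence $(x_\ell)_{\ell\in\mathcal L}$ of a divergent sequence. That assertion fails as stated, as the sequence $0,0,1,0,0,1,\dots$ with $\mathcal L=\{0,3,6,\dots\}$ shows. By the proof above, the convergence theorem of [7] is unaffected.

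## 5. Example

The following function shows that Theorem 4.4 covers more than [7, Theorem 4.4], already for $M=\mathbb R$ with $R_x(\xi)=x+\xi$ and the identity transport. Choose a measurable set $S\subset\mathbb R$ such that both $S$ and its complement have positive measure in every nonempty open interval, and let

$$f(x)=x^2+\int_0^x\mathbf 1_S(s)\,ds.$$

Then $f$ is locally Lipschitz, and $f'(x)=2x+\mathbf 1_S(x)$ almost everywhere. By (C1), $\partial f(x)=[2x,2x+1]$ for every $x$. Thus $f$ is continuously differentiable on no open interval, and the theorems of [4, 7, 8] do not apply. Since $f$ has compact sublevel sets, Theorem 4.4 shows that, with zero tolerances, the distance from the iterates to the stationary set $[-\tfrac12,0]$ tends to zero almost surely.
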